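# Sharp convergence balls for combined three-step methods under center and radial conditions in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence of a method made of a Newton step, an arbitrary second step with a known error bound, and a correction that uses $(1-\lambda)F'(x_n)+\lambda F'(y_n)$. Under a center condition and a radial condition on $F'$, we obtain a computable radius $R$ and error bounds. The conditions are weaker than those of Argyros, Behl, González and Motsa (2020), and $R$ exceeds their radius whenever the domain permits. Let $\lambda$ be real, and let the two moduli be strictly increasing and put in a reduced form that does not change the class of operators. Then the error bounds are best possible over the class defined by the moduli and the bound for the second step. So is $R$, already in the Euclidean plane, if that bound divided by the distance to the solution is nondecreasing. Under the two-point condition of the earlier paper we obtain a radius $\bar R\ge R$. In the same sense, it is best possible for $\lambda\le0$, for $0<\lambda\le1$ with a subadditive center modulus at most a quarter of the other modulus, and for every real $\lambda$ in the Lipschitz case.

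**Mathematics Subject Classification (2020):** 65J15, 65H10, 47J25.

**Keywords:** Iterative method, local convergence, Banach space, optimal radius of convergence, modulus of continuity.

## 1. Introduction

Many models in applied mathematics lead to an equation

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb D\subseteq\mathbb X\to\mathbb Y$ is Fréchet differentiable and $\mathbb X,\mathbb Y$ are Banach spaces over $S=\mathbb R$ or $\mathbb C$. A solution $x^*$ is usually computed by iteration. A local convergence theorem gives a ball about $x^*$ from which the iteration succeeds, and one wants the largest ball that the hypotheses allow.

We consider the combined three-step method

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=\phi(x_n,F(x_n),F'(x_n),F'(y_n)),\\
x_{n+1}&=z_n-B_n^{-1}F(z_n),\qquad B_n=(1-\lambda)F'(x_n)+\lambda F'(y_n),
\end{aligned}\tag{1.2}$$

where $\lambda\in S$. It is the method attributed to Chen and Qian [4] by Argyros, Behl, González and Motsa [2], with $\lambda=\alpha/\beta$ in their notation. For a given $F$, the second step is simply a map $x_n\mapsto z_n$.

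Theorem 2.1 of [2] gives a radius $r$ for (1.2) using only the first derivative. Its proof estimates $z_n-x^*$ and the correction separately. Hence its bound for $x_{n+1}$ is at least twice its bound for $z_n$, and $r$ cannot exceed the radius it gives for Newton's method. As a motivational example, take $F(x)=x+x^2$ on $\mathbb R$ and $z_n=cx_n$. Then

$$x_{n+1}=z_n(B_n-1-z_n)/B_n=O(x_n^2)$$

for every $c$, whereas the theorem in [2] requires $|c|<1/2$.

For Newton's method the best radius is known under Lipschitz conditions [9, 12] and under radial majorant conditions [13, 5]. The use of a separate center condition is developed in [1]. Sufficient radii for other three-step schemes appear in [3, 8, 11], and orders of convergence are derived from low order derivatives in [7]. Exact worst cases of several second-order methods in one variable are studied in [10]. We know of no optimality result for (1.2).

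In this paper we weaken the hypotheses of [2], enlarge its radius, and show when no further improvement is possible. We take radial conditions, and the idea of proving optimality by a periodic orbit, from the work on Newton's method just cited. The main new ingredient is the construction of operators for which all three steps are simultaneously as bad as the estimates allow. Optimality refers to real scalars and to the whole class of problems with given moduli and a given bound for the second step. A particular $F$ or $\phi$ may have a larger ball.

Section 2 contains the convergence and optimality theorems, followed by a comparison with [2]. Section 3 gives examples.

## 2. Local convergence

We begin with the scalar functions. Let $w_0,w,v,G_2:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $w_0(0)=w(0)=G_2(0)=0$ and $1\le v\le1+w_0$. Let $\rho\in(0,\infty]$, and put

$$W_0(t)=\int_0^tw_0,\qquad V(t)=\int_0^tv,\qquad J(t)=\int_0^t\min\{w(t-\tau),\,w_0(t)+w_0(\tau)\}\,d\tau .$$

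When $w_0(t)<1$, define

$$G_1(t)=\frac{J(t)}{1-w_0(t)},\qquad p(t)=|1-\lambda|\,w_0(t)+|\lambda|\,w_0(G_1(t)).\tag{2.1}$$

When also $p(t)<1$, define

$$G_3(t)=W_0(G_2(t))+\frac{p(t)\,V(G_2(t))}{1-p(t)}.\tag{2.2}$$

These functions are continuous and nondecreasing; for $J$, substitute $\tau=\theta t$. In the basic case $v=1+w_0$,

$$G_3(t)=\frac{p(t)G_2(t)+W_0(G_2(t))}{1-p(t)}.\tag{2.3}$$

Call $t>0$ *admissible* if

$$w_0(t)<1,\qquad \max\{t,G_1(t),G_2(t)\}<\rho,\qquad p(t)<1,\qquad G_3(t)<t,\tag{2.4}$$

and define

$$R=\sup\{T\ge0:\text{ every }t\in(0,T)\text{ is admissible}\}.\tag{2.5}$$

The admissible numbers form an open set, so $R$ is not admissible if $0<R<\infty$. If $G_2(t)=O(t)$ as $t\to0$, then $G_3(t)=o(t)$ and $R>0$.

Write $U(x^*,\rho)$ and $\bar U(x^*,\rho)$ for the open and closed balls. We use the following conditions, for $x,y\in U(x^*,\rho)$ and $\theta\in[0,1]$.

**(C1)** $F$ is continuously differentiable on $U(x^*,\rho)\subseteq\mathbb D$, $F(x^*)=0$, and $F'(x^*)$ has a bounded inverse.

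**(C2)** $\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le w_0(\|x-x^*\|)$.

**(C3)** $\|F'(x^*)^{-1}(F'(x)-F'(x^*+\theta(x-x^*)))\|\le w((1-\theta)\|x-x^*\|)$.

**(C4)** $\|F'(x^*)^{-1}F'(x)\|\le v(\|x-x^*\|)$.

**(C5)** If the Newton iterate of $x$ exists and lies in $U(x^*,\rho)$, the second step produces a point $z$ with $\|z-x^*\|\le G_2(\|x-x^*\|)$.

Condition (C4) follows from (C2) when $v=1+w_0$, so it is optional. The radial condition (C3) is weaker than the two-point condition of [2]:

**(C3′)** $\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|)$.

**Theorem 2.1.** *Suppose that* (C1)–(C4) *hold and that* (C5) *holds for $x\in U(x^*,R)$. Let $x_0\in U(x^*,R)$, $t_0=\|x_0-x^*\|$ and $t_{n+1}=G_3(t_n)$. Then method* (1.2) *is well defined, $t_n$ decreases to $0$, and*

$$\|y_n-x^*\|\le G_1(t_n),\qquad\|z_n-x^*\|\le G_2(t_n),\qquad\|x_{n+1}-x^*\|\le G_3(\|x_n-x^*\|)\le t_{n+1}.\tag{2.6}$$

*In particular, $\{x_n\}$ stays in $U(x^*,R)$ and converges to $x^*$. If $W_0(T)<T$, then $x^*$ is the only solution in any convex subset of $\mathbb D\cap\bar U(x^*,T)$ that contains $x^*$ and on which $F$ is $C^1$ and* (C2) *holds.*

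*Proof.* Replacing $F$ by $u\mapsto F'(x^*)^{-1}F(x^*+u)$, we may assume $x^*=0$ and $F'(0)=I$. Put $H(u)=F(u)-u$. Integrating (C2) and (C4) along rays gives

$$\|H(u)\|\le W_0(\|u\|),\qquad\|F(u)\|\le V(\|u\|).\tag{2.7}$$

Let $\|x\|=t<R$, and let $y,z,B,x_+$ be produced from $x$ by one iteration. By the Banach lemma, $F'(x)$ is invertible and $\|F'(x)^{-1}\|\le1/(1-w_0(t))$. Moreover,

$$y=F'(x)^{-1}\int_0^1\big(F'(x)-F'(\theta x)\big)x\,d\theta .$$

By (C3), the operator difference has norm at most $w((1-\theta)t)$. By (C2), it has norm at most $w_0(t)+w_0(\theta t)$. Hence $\|y\|\le G_1(t)<\rho$, and (C5) gives $\|z\|\le G_2(t)<\rho$.

Next, $\|B-I\|\le p(t)<1$ by (C2). Thus $B$ is invertible and $\|I-B^{-1}\|\le p(t)/(1-p(t))$. The identity

$$x_+=-H(z)+(I-B^{-1})F(z)\tag{2.8}$$

and (2.7) give $\|x_+\|\le G_3(t)\le t$. Induction and monotonicity prove (2.6). The limit of $t_n$ is a fixed point of $G_3$ in $[0,R)$, so it is $0$.

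Finally, a second solution $u$ in the stated set would satisfy

$$\|u\|=\|H(u)\|\le\|u\|\,W_0(T)/T<\|u\|,$$

which is impossible. □

Condition (C3′) gives some extra information. Put

$$\omega(a,b)=\min\{w(a+b),\,w_0(a)+w_0(b)\}.$$

Using the smaller of these two bounds is a familiar device in the work of Argyros and his coauthors. With $b=G_1(t)$, let $d(t,\tau)$ be the smallest of

$$|1-\lambda|\,\omega(t,\tau)+|\lambda|\,\omega(b,\tau),\qquad\omega(t,\tau)+|\lambda|\,\omega(t,b),\qquad\omega(b,\tau)+|1-\lambda|\,\omega(t,b).\tag{2.9}$$

Set $\bar p(t)=d(t,0)$ and, when $\bar p(t)<1$,

$$\bar G_3(t)=\min\left\{\frac{\int_0^{G_2(t)}d(t,\tau)\,d\tau}{1-\bar p(t)},\ \ W_0(G_2(t))+\frac{\bar p(t)V(G_2(t))}{1-\bar p(t)}\right\}.$$

Define $\bar R$ by (2.4) and (2.5), with $\bar p,\bar G_3$ in place of $p,G_3$. Since $\bar p\le p$, we have $\bar G_3\le G_3$ and $\bar R\ge R$.

Suppose that $w(a+b)\ge w_0(a)+w_0(b)$ for all $a,b$. Then each expression in (2.9) is at least $p(t)+w_0(\tau)$. If also $v=1+w_0$, it follows that

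$$\bar p=p,\qquad\bar G_3=G_3,\qquad\bar R=R.\tag{2.10}$$

**Theorem 2.2.** *If* (C3) *is strengthened to* (C3′), *then Theorem 2.1 holds with $\bar R,\bar G_3$ in place of $R,G_3$.*

*Proof.* Keep the preceding notation. The operator $B-F'(u)$ equals each of

$$\begin{gathered}(1-\lambda)(F'(x)-F'(u))+\lambda(F'(y)-F'(u)),\\ F'(x)-F'(u)+\lambda(F'(y)-F'(x)),\\ F'(y)-F'(u)+(1-\lambda)(F'(x)-F'(y)).\end{gathered}$$

Also $\|F'(u)-F'(u')\|\le\omega(\|u\|,\|u'\|)$. Therefore

$$\|B-F'(u)\|\le d(t,\|u\|),\tag{2.11}$$

and in particular $\|B-I\|\le\bar p(t)$. Combining (2.8) with the standard identity

$$x_+=B^{-1}\int_0^1(B-F'(\theta z))z\,d\theta$$

gives $\|x_+\|\le\bar G_3(t)$. The rest of the proof is unchanged. □

We now turn to optimality. Call the pair $(w_0,w)$ *reduced* if $w_0$ is strictly increasing and

$$w(a+b)\le w(a)+w(b),\qquad w_0(a+b)\le w_0(a)+w(b)\qquad(a,b\ge0).\tag{2.12}$$

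For example, $w_0(t)=L_0t^q$ and $w(t)=Lt^q$ form a reduced pair if $0<L_0\le L$ and $0<q\le1$. Remark 2.6(b) shows that, for strictly increasing moduli, reducedness is only a normalization.

**In Lemma 2.3 and Theorems 2.4 and 2.5, we assume that $S=\mathbb R$, that $(w_0,w)$ is reduced, and that $v=1+w_0$.**

A *problem* is a pair $(F,\phi)$ satisfying (C1)–(C5), with $\mathbb D=U(0,\rho)$ and $x^*=0$. The method *breaks down* if it leaves $\mathbb D$ or has to invert a singular operator. In our constructions $F=I+H$ is defined on the whole space and then restricted to $\mathbb D$. Unless stated otherwise, the second step is prescribed at finitely many points and returns $0$ elsewhere.

For $a>0$, define the following function, which is a McShane-type extension [6]:

$$\gamma_a(\tau)=\min\{w_0(|\tau|),\ w(|a-\tau|)-w_0(a)\},\qquad\Gamma_a(\tau)=\int_0^\tau\gamma_a\qquad(\tau\in\mathbb R).$$

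By (2.12), both entries of the minimum have modulus of continuity $w$, and the second is at least $-w_0(|\tau|)$. Hence

$$\begin{gathered}|\gamma_a(\tau)|\le w_0(|\tau|),\qquad|\gamma_a(\tau)-\gamma_a(\tau')|\le w(|\tau-\tau'|),\\ \gamma_a(a)=-w_0(a),\qquad\Gamma_a(a)-a\gamma_a(a)=J(a).\end{gathered}\tag{2.13}$$

Let $\tilde\gamma_a(\tau)$ equal $\gamma_a(\tau)$ for $\tau\ge0$ and $w_0(|\tau|)$ for $\tau\le0$. Choose signs $\sigma_0,\sigma_1\in\{-1,1\}$ such that $\sigma_0(1-\lambda)=|1-\lambda|$ and $\sigma_1\lambda=|\lambda|$, with $\sigma_1=1$ if $\lambda=0$.

**Lemma 2.3.** *Let $k\ge2$, $0<\kappa<1$, and $a_i,b_i>0$ for $i\in\mathbb Z/k\mathbb Z$. There is a $C^1$ map $F=I+H$ on Euclidean $\mathbb R^k$, with $H(0)=0$ and $H'(0)=0$, that satisfies* (C2) *and* (C3) *everywhere and for which*

$$\begin{gathered}H(\tau e_i)=\kappa\Big(\int_0^\tau\tilde\gamma_{a_i}\Big)e_i,\\ H'(a_ie_i)e_{i+1}=-\kappa\sigma_0w_0(a_i)e_{i+1},\qquad H'(-b_ie_i)e_{i+1}=-\kappa\sigma_1w_0(b_i)e_{i+1}.\end{gathered}\tag{2.14}$$

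*Proof.* Call a continuous $f:\mathbb R\to\mathbb R$ a *profile* if

$$|f(\tau)|\le w_0(|\tau|),\qquad|f(\tau)-f(\theta\tau)|\le w((1-\theta)|\tau|)\qquad(0\le\theta\le1).$$

The functions $w_0(|\cdot|)$ and $\tilde\gamma_a$ are profiles. The class of profiles is preserved by averaging and by the substitutions $\tau\mapsto\vartheta\tau$ with $|\vartheta|\le1$.

Fix $\kappa'\in(\kappa,1)$. Let $\chi\ge0$ be a $C^1$ function with compact support in $(0,1)$ and integral $1$. Put

$$M(\tau)=\int_0^1\chi(\theta)w_0(\theta|\tau|)\,d\theta .$$

If $\chi$ is concentrated near $1$, then $\kappa'M\ge\kappa w_0$ at all the points $a_i,b_i$. So there are constants $\mu_i^\pm\in[-\kappa',\kappa']$ such that the function $c_i(\tau)=\mu_i^\pm M(\tau)$, for $\pm\tau\ge0$, satisfies

$$c_i(a_i)=-\kappa\sigma_0w_0(a_i),\qquad c_i(-b_i)=-\kappa\sigma_1w_0(b_i).$$

The function $c_i/\kappa'$ is a profile. Changing variables in the integral before differentiating gives

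$$c_i^*(\tau):=(\tau c_i(\tau))'=-\mu_i^\pm\int_0^1\theta\chi'(\theta)w_0(\theta|\tau|)\,d\theta .$$

Thus $c_i^*$ is a constant multiple of a profile.

Choose a $C^1$ function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. Let $0<\varepsilon\le1$ and $f_i=\kappa\tilde\gamma_{a_{i+1}}$. For $\xi\ne0$, write $\zeta=\eta/(\varepsilon\xi)$ and define

$$h_i(\xi,\eta)=\int_0^\eta f_i+\varepsilon\xi\int_0^\zeta\psi(\vartheta)\big[c_i(\xi)-f_i(\varepsilon\xi\vartheta)\big]\,d\vartheta .$$

Put $h_i(0,\eta)=\int_0^\eta f_i$. For $\xi\ne0$ we find

$$\partial_\eta h_i=(1-\psi(\zeta))f_i(\eta)+\psi(\zeta)c_i(\xi),\tag{2.15}$$

$$\partial_\xi h_i=\varepsilon\Big[c_i^*(\xi)\int_0^\zeta\psi-\zeta\psi(\zeta)c_i(\xi)+\int_0^\zeta\vartheta\psi'(\vartheta)f_i(\varepsilon\xi\vartheta)\,d\vartheta\Big].\tag{2.16}$$

To obtain the last term, substitute $\tau=\varepsilon\xi\vartheta$ before differentiating, so that $f_i$ is not differentiated.

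Both $\partial_\xi h_i$ and $\partial_\eta h_i-f_i(\eta)$ are $O(w_0(|\xi|))$, uniformly in $\eta$. Also $|h_i(\xi,\eta)-h_i(0,\eta)|\le2|\xi|w_0(|\xi|)$. Hence $h_i$ is $C^1$ on $\mathbb R^2$, with gradient $(0,f_i(\eta))$ at $(0,\eta)$.

Define

$$H(u)=\sum_ih_i(u_i,u_{i+1})e_{i+1}.$$

Since $h_i(\xi,0)=0$ and $\partial_\eta h_i(\xi,0)=c_i(\xi)$, we have (2.14).

The matrix $H'(u)$ is the sum of a diagonal matrix with entries (2.15) and a weighted cyclic shift with weights (2.16). The norm of each such matrix is the largest modulus of its entries. Along a ray from $0$, the number $\zeta$ is constant. Therefore the diagonal part satisfies the bounds in (C2) and (C3) multiplied by $\kappa'$. The shift satisfies them multiplied by $C\varepsilon$, where $C$ depends only on $\chi$ and $\psi$. Taking $C\varepsilon\le1-\kappa'$ finishes the proof. □

**Theorem 2.4.** *The estimates of Theorem 2.1 are best possible in the following sense.*

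(a) *Let $0<t_0<R$ and $n\ge1$. The supremum of $\|x_n\|$, over all problems on Euclidean $\mathbb R^{n+1}$ and all $x_0$ with $\|x_0\|=t_0$, equals $t_n$.*

(b) *Suppose that $G_2(t)/t$ is nondecreasing. For every $t\in(R,\rho)$ there are a problem on the Euclidean plane and a point $x_0$ with $\|x_0\|=t$ for which the method breaks down or $\{x_n\}$ has period two.*

*Proof.* For $a>0$ with $w_0(a)<1$, put

$$b_\kappa(a)=\frac{\kappa J(a)}{1-\kappa w_0(a)},\qquad p_\kappa(a)=\kappa\big[|1-\lambda|w_0(a)+|\lambda|w_0(b_\kappa(a))\big].$$

When $p_\kappa(a)<1$, put also

$$E_\kappa(a,s)=\frac{p_\kappa(a)s+\kappa W_0(s)}{1-p_\kappa(a)}.$$

Use Lemma 2.3 with $a_i=a$ and $b_i=b_\kappa(a)$, and start from $x=ae_i$. By (2.13) and (2.14),

$$F'(x)e_i=(1-\kappa w_0(a))e_i,\qquad F'(x)x-F(x)=-\kappa J(a)e_i .$$

Hence $y=-b_\kappa(a)e_i$ and $Be_{i+1}=(1-p_\kappa(a))e_{i+1}$. Let the second step return $z=-se_{i+1}$, where $0\le s\le G_2(a)$. Then $F(z)=-(s+\kappa W_0(s))e_{i+1}$. If $B$ is invertible and $p_\kappa(a)<1$, we obtain

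$$x_+=E_\kappa(a,s)e_{i+1}.\tag{2.17}$$

(a) We may assume $t_n>0$. Put $a_0=t_0$ and $a_{i+1}=E_\kappa(a_i,G_2(a_i))$ for $i<n$. Then $a_i\le t_i$, and $a_i\to t_i$ as $\kappa\to1$, by (2.3). For $\kappa$ near $1$, apply the lemma with $k=n+1$ and $b_i=b_\kappa(a_i)$. The method is well defined by Theorem 2.1, and (2.17) gives $x_n=a_ne_n$. This proves (a).

(b) Here $R>0$. Suppose first that $w_0(t)\ge1$ or $G_1(t)\ge\rho$. Take

$$F(\xi,\eta)=(\xi+\kappa\Gamma_t(\xi),\eta),\qquad\kappa=\min\{1,1/w_0(t)\},\qquad x_0=(t,0).$$

Then $F'(x_0)$ is singular or $y_0\notin\mathbb D$. If $G_2(t)\ge\rho$, take $F=I$ and $\|z_0\|=G_2(t)$.

Now suppose that none of these cases occurs. We use the lemma with $k=2$, $a_0=a_1=t$ and $b_0=b_1=b_\kappa(t)$. If $p(t)>1$, choose $\kappa\in(0,1)$ with $p_\kappa(t)=1$. Then $B_0$ is singular.

If $p(t)\le1$, then $p(R)<1$, because $w_0$, $G_1$ and hence $p$ are strictly increasing. Since $R$ is not admissible, $G_3(R)\ge R$. In particular $G_2(R)>0$. With $s=G_2(t)$, the monotonicity of $G_2(t)/t$ and $W_0(s)/s$ gives

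$$\lim_{\kappa\to1}\frac{E_\kappa(t,s)}t=\frac st\cdot\frac{p(t)+W_0(s)/s}{1-p(t)}>\frac{G_3(R)}R\ge1 .$$

The limit is $+\infty$ if $p(t)=1$. Fix $\kappa<1$ with $E_\kappa(t,s)>t$, and then choose $s'\in(0,s)$ with $E_\kappa(t,s')=t$. By (2.17), unless it breaks down, the method alternates between $te_0$ and $te_1$. □

The next theorem concerns the original two-point hypothesis of [2]. All its spaces carry the $\ell^1$ norm.

**Theorem 2.5.** *Suppose that one of the following holds:*

(i) *$\lambda\le0$;*

(ii) *$0<\lambda\le1$, $w_0$ is subadditive, and $w\ge4w_0$;*

(iii) *$\lambda\in\mathbb R$, $w_0(t)=L_0t$, and $w(t)-L_0t$ is nondecreasing.*

*If $0<\bar R<\rho$, there are a problem satisfying* (C3′) *and a point $x_0$ with $\|x_0\|=\bar R$ for which the method breaks down or $\{x_n\}$ is periodic. The space can be taken to be $\mathbb R$, $\mathbb R^2$ and $\mathbb R^6$, respectively. In cases* (ii) *and* (iii), *$\bar R=R$.*

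*In case* (iii), *for every $t_0\in(0,R)$ and every $N$, some finite-dimensional problem satisfying* (C3′) *gives equality throughout* (2.6) *for all $n<N$. If moreover $\lambda\ge0$ and $G_2=G_1\circ G_1$ on $[0,R]$, both conclusions for case* (iii) *hold with the Newton step $z_n=y_n-F'(y_n)^{-1}F(y_n)$.*

*Proof.* In cases (ii) and (iii) we have $w(a+b)\ge w_0(a)+w_0(b)$, so (2.10) applies.

Put $t=\bar R$ and $s=G_2(t)$, and put $b=G_1(t)$ when it is defined. By continuity and the definition of $\bar R$, one of the following occurs:

$$w_0(t)=1,\qquad\max\{b,s\}\ge\rho,\qquad\bar p(t)=1,\qquad\bar G_3(t)=t .$$

In each construction below, $\|x\|=t$ and $F'(x)$ has the eigenvalue $1-w_0(t)$. Further, $\|y\|=b$, $\|z\|=s$, and $B$ has the eigenvalue $1-\bar p(t)$. So the first three possibilities cause a breakdown. We show that the fourth gives a periodic orbit.

*Case* (i). Take $F(\tau)=\tau+\Gamma_t(\tau)$ on $\mathbb R$. Conditions (C2) and (C3′) hold by (2.13). From $x=t$ we get $y=-b$. For $\tau\ge0$ we have $F'(-\tau)-F'(t)=\omega(t,\tau)$, and so

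$$F'(-\tau)-B=\omega(t,\tau)+|\lambda|\,\omega(t,b).$$

The right side is at least $d(t,\tau)$ by (2.9), and at most $d(t,\tau)$ by (2.11). In particular, $B=1-\bar p(t)$. With $z=-s$ we obtain

$$x_+=\frac{\int_0^sd(t,\tau)\,d\tau}{1-\bar p(t)}.$$

This equals $\bar G_3(t)$, since $d(t,\tau)=F'(-\tau)-B\le w_0(\tau)+\bar p(t)$. Thus $x$ is a fixed point of the iteration when $\bar G_3(t)=t$.

*Case* (ii). Write $u=(\xi,\eta)$, $\ell=\eta-\xi$, $\eta^+=\max\{\eta,0\}$ and $\xi^-=\max\{-\xi,0\}$. Let $F(u)=u+h(u)e_1$, where $e_1=(1,0)$, $e_2=(0,1)$ and

$$h(u)=\begin{cases}\Gamma_t(-\ell),&\ell\le0,\\ W_0(\ell)-W_0(2\eta^+),&\xi\le-|\eta|,\\ W_0(2\xi^-)-W_0(\ell),&\eta\ge|\xi|.\end{cases}$$

The three formulas vanish on their common boundaries. For $\ell\le0$, the gradient is $\gamma_t(-\ell)(1,-1)$. For $\ell\ge0$, it is given by

$$\begin{aligned}\partial_\xi h&=\max\{w_0(\ell)-2w_0(2\xi^-),\,-w_0(\ell)\},\\ \partial_\eta h&=\max\{w_0(\ell)-2w_0(2\eta^+),\,-w_0(\ell)\}.\end{aligned}\tag{2.18}$$

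Thus $h$ is $C^1$, and both partial derivatives are bounded in modulus by $w_0(|\ell|)$. The operator norm of $F'(u)-I$ is the larger of their moduli, so (C2) holds.

To check (C3′), take two points at distance $\delta$. If both have $\ell\le0$, use (2.13). If their values of $\ell$ have opposite signs, each partial derivative changes by at most $2w_0(\delta)$.

If both have $\ell\ge0$, then $w_0(\ell)$ changes by at most $w_0(\delta)$. Order the points so that the increment $\Delta\eta$ is nonnegative. The function $w_0(\ell)-2w_0(2\eta^+)$ increases by at most $w_0(\delta)$, and decreases by at most

$$w_0\big((|\Delta\xi|-\Delta\eta)^+\big)+2w_0(2\Delta\eta).$$

This is at most $4w_0(\delta)$ if $|\Delta\xi|\le\Delta\eta$, and at most $3w_0(\delta)$ otherwise. So $\partial_\eta h$ changes by at most $4w_0(\delta)\le w(\delta)$. The same holds for $\partial_\xi h$, by the symmetry $(\xi,\eta)\mapsto(-\eta,-\xi)$ in (2.18).

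From $x=te_1$ we get $y=-be_1$. The gradients of $h$ at $x$ and $y$ are $w_0(t)(-1,1)$ and $w_0(b)(-1,1)$. Hence

$$Be_1=(1-p(t))e_1,\qquad Be_2=e_2+p(t)e_1 .$$

Take $z=se_2$. Then $h(z)=-W_0(s)$, so $Bz-F(z)=(p(t)s+W_0(s))e_1$. Therefore $x_+=G_3(t)e_1$, and again we obtain a fixed point.

*Case* (iii). Let $k\ge3$, index the coordinates of $\mathbb R^{2k}$ modulo $2k$, and fix $a_i,b_i>0$ for $0\le i<k$. Define $H=\sum_iH_i$ where, with $j=2i$,

$$\begin{aligned}H_i(u)={}&-\big[\Gamma_{a_i}(u_j^+)+L_0u_ju_{j+1}\big]e_{j+1}\\&+\Big[\Gamma_{b_i}(u_{j+1}^+)-L_0(\sigma_0u_j+\sigma_1u_{j+1})u_{j+2}-\tfrac{L_0}2(u_{j+2}^-)^2\Big]e_{j+2}.\end{aligned}$$

This map is $C^1$. Because $k\ge3$, each product of two distinct coordinates occurs at most once. So the $l$-th column of $H'(u)$ has the form

$$f_l(u_l)+\sum_{l'\ne l}u_{l'}q_{ll'},\qquad\|q_{ll'}\|\le L_0,$$

with constant vectors $q_{ll'}$.

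For $\tau\ge0$, the vector $f_l(\tau)$ is $-\gamma_{a_i}(\tau)e_{l+1}$ or $\gamma_{b_i}(\tau)e_{l+1}$. For $\tau\le0$, it is $-L_0\tau e_l$ or $0$. By (2.13) and the inequality $w(\tau)\ge L_0\tau$,

$$\|f_l(\tau)\|\le L_0|\tau|,\qquad\|f_l(\tau)-f_l(\tau')\|\le w(|\tau-\tau'|).$$

The $\ell^1$ operator norm is the largest norm of a column. Therefore $\|H'(u)\|\le L_0\|u\|$, and

$$\|H'(u)-H'(u')\|\le\max_l\Big[w(|u_l-u'_l|)+L_0\big(\|u-u'\|-|u_l-u_l'|\big)\Big]\le w(\|u-u'\|).$$

Thus (C2) and (C3′) hold.

Let $x=a_ie_j$ and $b_i=G_1(a_i)$. If $L_0a_i=1$, take $b_i$ arbitrary. We have

$$F'(x)x-F(x)=J(a_i)e_{j+1},\qquad F'(x)e_{j+1}=(1-L_0a_i)e_{j+1},$$

so $y=b_ie_{j+1}$. Also

$$F'(x)e_{j+2}=(1-\sigma_0L_0a_i)e_{j+2},\qquad F'(y)e_{j+2}=(1-\sigma_1L_0b_i)e_{j+2},$$

so $Be_{j+2}=(1-p(a_i))e_{j+2}$. For $z=-s_ie_{j+2}$ with $s_i=G_2(a_i)$, we have $F(z)=-(s_i+L_0s_i^2/2)e_{j+2}$. Hence

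$$x_+=G_3(a_i)e_{j+2}.$$

Taking $k=3$ and all $a_i=R$ gives an orbit of period three when $G_3(R)=R$. Taking $k=\max\{N,3\}$ and $a_i=t_i$ gives equality in (2.6) for $n<N$. If some $t_i$ vanishes, the later equalities are trivial and the unused parameters are arbitrary.

Finally, $F'(y)y-F(y)=-J(b_i)e_{j+2}$. If $\lambda\ge0$, then $\sigma_1=1$, so the Newton iterate of $y$ is $-G_1(b_i)e_{j+2}$. When $G_2=G_1\circ G_1$, this is the point $z$ used above. □

**Remark 2.6.**

**(a) Comparison with [2].** Theorem 2.1 of [2] assumes (C2) on $\mathbb D$. It assumes (C3′), (C4) and (C5) on $\mathbb D\cap U(x^*,r_0)$, where $r_0=\sup\{t:w_0(t)<1\}$ and $G_2(t)=tg_2(t)=\bar g_2(t)t^m$ with $m\ge1$. Here we read (2.11) of [2] as a bound for $\|\phi-x^*\|$. That theorem uses

$$g_1(t)=\frac{\int_0^tw}{t(1-w_0(t))},\qquad\tilde p(t)=|1-\lambda|w_0(t)+|\lambda|w_0(tg_1(t)),$$

$$tg_3(t)=G_2(t)+\frac{V(G_2(t))}{1-\tilde p(t)}.$$

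Its radius $r<r_0$ is such that $g_1\le1$, $g_3\le1$ and $\tilde p<1$ on $(0,r]$.

Let $\rho$ be the largest radius, not exceeding $r_0$, of an open ball about $x^*$ in $\mathbb D$. Replace $v$ by $\min\{v,1+w_0\}$ if necessary. Then $G_1(t)\le tg_1(t)$ and $p\le\tilde p$. For $0<t\le r$ and $s=G_2(t)$, we have $s\le t$ and $W_0(s)\le s\le V(s)$. Therefore

$$G_3(t)=W_0(s)-V(s)+\frac{V(s)}{1-p(t)}\le t\,\big(g_3(t)-g_2(t)\big)<t .$$

So $R\ge r$, and $R>r$ whenever $\mathbb D$ contains a larger ball about $x^*$. The restriction $(1+v(0))\bar g_2(0)<1$, imposed in [2] when $m=1$, is no longer needed.

**(b) Reduction of the moduli.** Let $w_0$ and $w$ be strictly increasing. Put

$$w^\flat(t)=\inf\Big\{\sum_iw(\tau_i):\tau_i\ge0,\ \sum_i\tau_i=t\Big\},\qquad w_0^\flat(t)=\min_{0\le\tau\le t}\big[w_0(\tau)+w^\flat(t-\tau)\big],$$

where the sums are finite. These functions are nondecreasing, satisfy (2.12), and do not exceed $w$ and $w_0$, respectively. Hence they are continuous. Subdividing segments shows that (C2) and (C3), or (C2) and (C3′), hold for $(w_0,w)$ exactly when they hold for $(w_0^\flat,w^\flat)$.

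If $w^\flat\equiv0$, then $F$ is affine on the ball. Otherwise fix $t'=t+\delta$ with $\delta>0$. Subadditivity gives $c>0$ such that $w(\tau)\ge w^\flat(\tau)\ge c\tau$ on $[0,t']$. Cut any partition of $[0,t']$ at $t$. Either the discarded whole pieces have total length at least $\delta/2$, or one piece is shortened by at least $\delta/2$. So the sum drops by at least

$$\min\Big\{c\delta/2,\ \min_{0\le\tau\le t'}\big[w(\tau+\delta/2)-w(\tau)\big]\Big\}>0 .$$

Thus $w^\flat$ is strictly increasing. Scaling a minimizing $\tau$ shows that $w_0^\flat$ is too. Hence the new pair is reduced.

**(c) Order, and the weakest usable second step.** Let $w_0(t)=L_0t^q$ and $w(t)=Lt^q$, with $0<L_0\le L$ and $0<q\le1$. Let $v=1+w_0$ and $G_2(t)=Ct^m$, with $C,m>0$. Then $G_1(t)\asymp t^{1+q}$ as $t\to0$, and (2.3) gives $G_3(t)\asymp t^\mu$, where

$$\mu=\begin{cases}\min\{m(1+q),\ m+q\},&\lambda\ne1,\\ \min\{m(1+q),\ m+q(1+q)\},&\lambda=1.\end{cases}$$

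The estimate in [2] gives only the exponent $m$. For real $\lambda$ and $R>0$, the exponent $\mu$ is exact by Theorem 2.4(a).

If $m(1+q)\ge1$, then $m+q>1$ and $p(t)G_2(t)=o(t)$. It follows that $R>0$ if

$$m(1+q)>1,\qquad\text{or}\qquad m(1+q)=1\ \text{ and }\ L_0C^{1+q}<1+q .$$

In all other cases $G_3(t)>W_0(G_2(t))\ge t$ for small $t$. For real $\lambda$, formula (2.17) then gives, for every small $t$, a problem with an orbit of period two at distance $t$ from $x^*$. So this criterion is necessary and sufficient for a positive radius over the class (C1)–(C5). It admits second steps of order less than one.

**(d) The Newton step as second step.** For $z_n=y_n-F'(y_n)^{-1}F(y_n)$, the first estimate in the proof of Theorem 2.1 allows $G_2=G_1\circ G_1$ wherever this function is defined. Its values beyond the radius play no role. In the Lipschitz case, (c) gives order six for $\lambda=1$ and five otherwise.

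More smoothness does not raise these orders. For $F(x)=x+x^2$, one finds $x_{n+1}\sim2x_n^6$ if $\lambda=1$, and $x_{n+1}\sim2(1-\lambda)x_n^5$ otherwise. So the order $m+3$ quoted in [2] does not hold for (1.2) as written.

**(e) The best parameter.** Suppose that $G_2(t)/t$ is nondecreasing. Then the admissible numbers form an interval. Since $p(t)\ge\min\{w_0(t),w_0(G_1(t))\}$, a number admissible for some $\lambda$ is admissible for $\lambda=0$ or $\lambda=1$. One of these two values therefore maximizes $R$.

**(f) What remains open.** We do not prove that $\bar R$ is optimal under (C3′) outside the three cases of Theorem 2.5. One uncovered case is $w_0=w=Lt^q$ with $q<1$ and $\lambda>0$. We also make no optimality claim for complex scalars or for $v\ne1+w_0$.

## 3. Numerical examples and applications

We revisit two examples from [2]. For a fair comparison, we recompute $r$ from Remark 2.6(a), using the same second step, the same $\lambda$, and $v=1+w_0$ in both theorems.

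**Example 3.1.** On $C[0,1]$, consider the Hammerstein operator

$$F(x)(s)=x(s)-\int_0^1K(s,\tau)\Big(x(\tau)|x(\tau)|^{1/2}+\frac{x(\tau)^2}2\Big)d\tau,\qquad K(s,\tau)=\min\{s,\tau\}-s\tau .$$

Here $x^*=0$, $F'(0)=I$ and $\int_0^1K(s,\tau)\,d\tau\le1/8$. So (C2) and (C3′) hold with $\rho=\infty$ and

$$w_0(t)=w(t)=\frac18\Big(\frac32\sqrt t+t\Big),\qquad G_1(t)=\frac{t^{3/2}+t^2/2}{8-\frac32\sqrt t-t}.$$

Take $\lambda=1$ and the Newton step as second step. Then $G_3(2.44)\approx2.38$ and $G_3(2.45)\approx2.51$. Hence $2.44<R<2.45$, while $r\approx2.20$.

Now replace $x|x|^{1/2}$ by $|x|^{3/2}$. Conditions (C2) and (C3) still hold with the same moduli, so $R$ is unchanged. However, (C3′) fails with this $w$, as the constant functions $c$ and $-c$ show.

**Example 3.2.** On the unit ball of $C[0,1]$, let

$$F(x)(s)=x(s)-5s\int_0^1\tau\,x(\tau)^3\,d\tau .$$

We may take $x^*=0$, $\rho=1$, $w_0(t)=L_0t$ and $w(t)=Lt$, with $L_0=7.5$ and $L=15$. For any Lipschitz constants $0<L_0\le L$, direct integration gives

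$$G_1(t)=\frac{L_0(3L-L_0)}{L+L_0}\cdot\frac{t^2}{2(1-L_0t)},\qquad G_3(t)=\frac{G_2(t)\big(p(t)+L_0G_2(t)/2\big)}{1-p(t)}.$$

Three choices of the second step give the following radii.

| Second step | $\lambda$ | $r$ from [2] | $R$ |
|---|---|---|---|
| Newton step from $y_n$ | $1$ | $0.0578$ | $0.0703$ |
| any step with $G_2(t)=t$ | $1/2$ | not applicable | $(15-\sqrt{129})/60\approx0.0607$ |
| any step with $G_2(t)=t/10$ | $0$ | at most $0.0667$ | $0.1207$ |

The second row includes $z_n=x_n$, which is the method of Weerakoon and Fernando [14]. In the third row, $R$ lies well beyond the point $t\approx0.0727$ where $G_1(t)=t$, so the Newton step need not reduce the error. By Theorem 2.5(iii), none of the three values of $R$ can be increased using only $L_0$, $L$ and the stated information on the second step.

## References

[1] Argyros, I.K., *Convergence and Applications of Newton-type Iterations*, Springer, New York, 2008.

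[2] Argyros, I.K., Behl, R., González, D., Motsa, S.S., *Ball convergence for combined three-step methods under generalized conditions in Banach space*, Stud. Univ. Babeş-Bolyai Math., **65**(2020), no. 1, 127–137.

[3] Argyros, I.K., George, S., *Expanding the applicability of generalized high convergence order methods for solving equations*, Khayyam J. Math., **4**(2018), no. 2, 167–177.

[4] Chen, S.P., Qian, Y.H., *A family of combined iterative methods for solving nonlinear equations*, as cited in [2].

[5] Ferreira, O.P., *Local convergence of Newton's method under majorant condition*, arXiv:1002.4534.

[6] McShane, E.J., *Extension of range of functions*, Bull. Amer. Math. Soc., **40**(1934), 837–842.

[7] Murugan, M., Godavarma, C., George, S., Bate, I., Senapati, K., *Convergence analysis of a class of iterative methods: a unified approach*, Math. Model. Anal., **30**(2025), no. 4, 645–663.

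[8] Regmi, S., Argyros, C.I., Argyros, I.K., George, S., *Convergence criteria of three step schemes for solving equations*, Mathematics, **9**(2021), no. 23, 3106.

[9] Rheinboldt, W.C., *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ., **3**(1978), 129–142.

[10] Rubbens, A., Bousselmi, N., Hendrickx, J.M., Glineur, F., *Performance estimation of second-order optimization methods on classes of univariate functions*, arXiv:2506.22764.

[11] Saxena, A., Jaiswal, J.P., Pardasani, K.R., *Convergence criteria of a three step scheme under generalized Lipschitz condition in Banach spaces*, arXiv:2203.00240.

[12] Traub, J.F., Woźniakowski, H., *Convergence and complexity of Newton iteration for operator equations*, J. Assoc. Comput. Mach., **26**(1979), no. 2, 250–258.

[13] Wang, X., *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal., **20**(2000), 123–134.

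[14] Weerakoon, S., Fernando, T.G.I., *A variant of Newton's method with accelerated third-order convergence*, Appl. Math. Lett., **13**(2000), no. 8, 87–93.
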